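# Designing the Optimal Deterministic Truthful Auction for Patient Online Bidders Is NEXP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Hajiaghayi, Kleinberg, and Sandholm gave a dynamic program that finds the best non-decreasing prices for selling identical units to bidders who arrive online. They asked whether the optimal mechanism for *patient* bidders can still be found by a dynamic program of subexponential size, or in polynomial space. We answer this question for exactly optimal mechanisms that are deterministic and truthful in dominant strategies. The design problem is NEXP-hard, for efficiency and for revenue, when the number of units is part of the input. This holds even if bidders are independent, their number and arrival times are known, and each has at most three types and two possible departure times. The problem is NEXP-complete when arrival times are known and each bidder's types form a chain. Consequently, for some $c>0$, no deterministic algorithm solves instances of length $L$ in time $O(2^{L^c})$. Polynomial space does not suffice unless PSPACE = NEXP. Both conclusions also apply to merely running an optimal mechanism on one set of bids.

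## Introduction

Automated mechanism design (Conitzer & Sandholm 2002) treats the choice of a mechanism as an optimization problem whose input is the prior. (Hajiaghayi, Kleinberg, & Sandholm 2007) brought this approach to online auctions. Their Theorem 3 computes the best mechanism with non-decreasing prices by backward induction. Their first open problem asks how hard it is to optimize over all truthful mechanisms when bidders can wait.

One might expect the answer to be PSPACE. Without incentives, the seller plays a short game against nature, and depth-first search evaluates it in polynomial space. Incentives, however, link different branches of the game. Suppose a mechanism would serve a bidder who says that she must leave now. Then it must also serve her if she offers more and is willing to wait, whatever happens in the meantime. A sale on one branch is thus a *promise* on others. We show that choosing these promises optimally is as hard as any problem in NEXP.

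### Setting

We use the model of (Hajiaghayi, Kleinberg, & Sandholm 2007). The seller has $k$ identical units. A bidder of type $(a,d,v)$ *wins* if she receives a unit during $[a,d]$. Her utility is $v$ if she wins and $0$ otherwise, minus her payment. She may report any type with arrival time at least $a$.

Mechanisms are deterministic, and deliveries up to time $t$ depend only on the reports that have arrived by then. We call a mechanism *truthful* if honest reporting is a dominant strategy and never gives negative utility. Its *efficiency* is the expected total value of the winners, and its *revenue* is the expected total payment. A lottery over truthful mechanisms does no better than the best of them.

An *instance* lists $k$ and a finite distribution over types for each bidder. Types are independent across bidders. All numbers are rationals written in binary, and $L$ denotes the length of the instance.

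An instance is *ordered* if each bidder's types share one arrival time and can be ranked so that values strictly increase and departure times do not decrease. The *design problem* asks whether some truthful mechanism has efficiency (revenue) at least a given rational number.

### Our contributions

First, we prove that the design problem is NEXP-complete on ordered instances, for either objective. It is therefore NEXP-hard for any more general input format that includes these instances.

Second, we deduce an unconditional time lower bound. It applies both to designing an optimal mechanism and to computing its winners on a single profile.

The jump beyond polynomial space comes from private departure times. If they too are known, the efficiency problem lies in PSPACE (Proposition 4). Our lower bounds concern exact optimization: the reduction uses a growing number of units and has an exponentially small gap.

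### Prior work on patient bidders

(Hajiaghayi *et al.* 2005) characterize truthful online allocation rules by monotonicity. Lemma 3 is the special case we need, combined with the revenue calculation of (Myerson 1981). (Parkes & Duong 2007) observe that good online policies can fail to be monotone, and repair them by cancelling allocations. (Pai & Vohra 2008) and (Mierendorff 2016) study Bayesian revenue maximization with private deadlines. These papers characterize or construct mechanisms, whereas we bound the cost of finding the best one.

### Prior work on hardness

Optimal deterministic mechanism design is NP-hard in general settings without payments (Conitzer & Sandholm 2002), for one item and three correlated bidders (Papadimitriou & Pierrakos 2011), and for one buyer over two periods (Papadimitriou *et al.* 2016). (Zhang & Conitzer 2021) prove NP-hardness of approximation for general dynamic environments with long horizons.

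Even without incentives, the best online policy for stochastic matching is PSPACE-hard to approximate within some constant factor (Papadimitriou *et al.* 2021). Optimal stopping under random arrival order is #P-hard (Teng & Yang 2026). We know of no earlier lower bound for the present model that goes beyond PSPACE or holds unconditionally.

We borrow from (Papadimitriou & Pierrakos 2011) the view of a deterministic auction as a packing of axis-parallel segments in the space of profiles. In their reduction, a correlated prior assigns weights to individual profiles. Our prior is a short product distribution, so the dynamics of the market must single out the relevant profiles. That decisions based on different information can cause NEXP-hardness is familiar from decentralized control (Bernstein *et al.* 2002).

## Patient bidders: lower and upper bounds

**Theorem 1.** *On ordered instances, the design problem is NEXP-complete, both for efficiency and for revenue. Hardness holds even if every bidder has at most three types and at most two possible departure times.*

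An algorithm *runs an optimal mechanism* if, given an instance and a profile of listed types, it outputs the winners under an optimal truthful mechanism that depends only on the instance.

**Theorem 2.** *For either objective, there is a $c>0$ such that no deterministic algorithm with running time $O(2^{L^c})$ solves the design problem, or runs an optimal mechanism, on all ordered instances. Unless PSPACE = NEXP, neither task can be done in polynomial space.*

We first eliminate payments. For an ordered instance, a *rule* selects at most $k$ winners at each profile of listed types. Whether a bidder wins may depend only on the types of bidders who arrive by her departure. A rule is *monotone* if a winner still wins when her type is raised.

**Lemma 3.** *Consider an ordered instance.*

*(a) The rules induced by truthful mechanisms are exactly the monotone rules. For a given monotone rule, revenue is maximized by charging each winner the value of her lowest winning type.*

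*(b) Replace the value of each type $\theta$ by that bidder's expected value conditional on her type being at least $\theta$. The new instance is ordered. The maximum revenue of each monotone rule in it equals the efficiency of that rule in the original instance.*

*Proof.* Fix the other bidders' types. Suppose a type with value $v$ wins and pays $P$, while a higher type with value $v'$ loses and pays $P'$. Each can report the other, and the higher type's window contains the lower type's. Hence $v-P\ge -P'\ge v'-P$, a contradiction.

Conversely, take a monotone rule. Say that a report $(\hat a,\hat d,\hat v)$ *covers* $(a,d,v)$ if $\hat a\le a$, $\hat d\ge d$, and $\hat v\ge v$. Replace each report by the highest listed type it covers. If it covers none, use the lowest type and never serve that bidder. Apply the rule and deliver at the reported departure times. This can be done online.

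A bidder is then served exactly when her report covers her lowest winning type $\theta^*$, and we charge her its value $v^*$. Honesty gives nonnegative utility. A lie gives positive utility only if it covers $\theta^*$, her true value exceeds $v^*$, and her true departure is no earlier than the reported one. In that case her true type covers $\theta^*$ too, so the mechanism is truthful.

No truthful mechanism with this rule charges more. Losers pay at most $0$, type $\theta^*$ pays at most $v^*$, and higher types can imitate $\theta^*$. This proves (a).

For (b), the conditional means strictly increase. With the other types fixed, a bidder's expected payment in the new instance is
$$\Pr(\theta\ge\theta^*)\,\mathbb E(v\mid\theta\ge\theta^*),$$
which is her contribution to the original efficiency. □

Membership in NEXP follows: guess the rule as a table, check it, and sum over profiles. By (b), it suffices to prove hardness for efficiency.

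### Example: the case of known departure times

This case introduces a standard recursion, in the style of (Derman, Lieberman, & Ross 1972), which we use again later. Ignore incentives, and let $V(q)$ be the best expected value obtainable from some moment on with $q$ units. Nothing is lost by deciding on each bidder at her departure. Call the sequence $\Delta_q=V(q)-V(q-1)$, $q\ge1$, the *list* at that moment.

Going backward in time, the departure of a bidder with value $x$ replaces $V(q)$ by $\max\{V(q),x+V(q-1)\}$. This inserts $x$ into the list in sorted order. An arrival averages the lists over the arriving bidder's value. Thus lists are non-increasing. With $q\ge1$ units, it is optimal to serve a departing bidder if $x>\Delta_q$ and to refuse her if $x<\Delta_q$. Either choice is optimal in a tie.

**Proposition 4.** *If all arrival and departure times are known, the design problem for efficiency is in PSPACE.*

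*Proof.* Depth-first recursion computes the lists in polynomial space. It remains to show that the optimal policy, refusing in ties, is monotone. Raising one bidder's value weakly raises every list entry before her departure. Inventory falls by at most one per decision, so by induction it stays at least as large until she departs. The list she then faces is non-increasing and does not depend on her value. Hence she still wins. □

## Packing lines in a cube

Let $n=4m$, and divide the coordinates of $\{0,1,2\}^n$ into $m$ *blocks* of four. Two points are *equivalent* if one is obtained from the other by exchanging $2211$ and $1122$ in some blocks. A *line in direction $i$* consists of three points that differ only in coordinate $i$.

Given a list of points, let $U$ be the set of all points equivalent to one of them. Let $\nu$ be the largest number of pairwise disjoint lines contained in $U$.

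We reduce from Succinct 3SAT, which is NEXP-complete (Papadimitriou 1994, Chapter 20). Its input is a number $N\ge2$ in binary and a circuit that maps each $j\in\{0,\dots,N-1\}$ to the three literals of clause $j$ of a formula on $N$ variables.

**Lemma 5.** *From a succinct formula one can compute in polynomial time a list of points and an integer $K$ such that the formula is satisfiable if and only if $\nu\ge K$. If it is satisfiable, then with a membership oracle for any maximum packing one can compute in polynomial time the value of the first variable in some satisfying assignment.*

*Proof.* **Triples.** We begin with the usual reduction to three-dimensional matching (Garey & Johnson 1979). For each variable $x$ and each $l\in\mathbb Z_{2N}$, create an element $(x,l)$ of color $l\bmod 2$, an element $[x,l]$ of color $2$, and the triple
$$\{(x,l),\ (x,l+1),\ [x,l]\}.$$
For clause $j$, create two elements of colors $0$ and $1$. Each literal of the clause gives a triple containing these two elements. Its third element is $[x,2j]$ if the literal is $x$, and $[x,2j+1]$ if it is $\neg x$.

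A matching has at most one triple per clause and at most $N$ per variable. It has $N$ for $x$ only by taking all odd $l$ (meaning true) or all even $l$ (meaning false). So a matching of size $N^2+N$ exists exactly when the formula is satisfiable, and every such matching describes a satisfying assignment.

Number the triples by bit strings $u$ of one length, giving each unused string a triple of three new elements. Let $\mu$ be the maximum size of a matching. We can construct polynomial-size circuits $e_0,e_1,e_2$ such that $e_\alpha(u)$ names the element of color $\alpha$ in triple $u$. We can also list the triples that meet a given triple in polynomial time.

**Programs.** We evaluate these circuits in a memory of *cells*. A cell is either *blank*, or it holds a bit and is *resting* or *lifted*. An instruction changes one specified cell in one of four ways:

- It lifts a resting cell.
- It returns a lifted cell to rest.
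- It blanks a lifted cell.
- It turns a blank cell into a lifted one, whose bit is a specified function of the other lifted bits.

Program $\alpha$ starts with $u$ resting in the input cells and all other cells blank. For each gate of $e_\alpha$, it lifts the at most two arguments, writes the result in a new cell, and returns these cells to rest. Finally it lifts and blanks each used cell other than the outputs. At most three cells are ever lifted at once. The three programs share the same memory and input cells.

A *configuration* $(\alpha,t,s)$ assigns arbitrary bits $s$ to the cells that are not blank after $t$ instructions of program $\alpha$. It need not be reachable. Every non-final configuration has one successor, so the configurations form a forest rooted at the final ones. The configurations $(\alpha,0,u)$ and $(\alpha,0,u')$ lie in the same tree exactly when $e_\alpha(u)=e_\alpha(u')$. The number $Q$ of non-final configurations is an explicit sum of polynomially many powers of two.

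**Points.** Represent each cell by a block:

| Resting 0 | Lifted 0 | Blank | Lifted 1 | Resting 1 |
|---|---|---|---|---|
| 2211 | 1211 | 1111 | 1121 | 1122 |

Add a block $\alpha111$, whose first coordinate we call the *selector*. Give each program a *clock* with one block per instruction. A clock shows $t$ when its first $t$ blocks are $2111$ and the rest are $1111$. In configuration $(\alpha,t,s)$, clock $\alpha$ shows $t$ and the other two show zero.

Let $P$ be a configuration with successor $P''$. Its *midpoint* $P'$ is obtained by advancing only the clock. Each of the steps $P\to P'$ and $P'\to P''$ switches one coordinate between $1$ and $2$. We call the lines through these two pairs the first and second *wires* of $P$. Let $U$ consist of all configurations and all points on wires.

Equivalence flips the bits of resting cells. We included all assignments, and an instruction ignores every resting cell that it does not change. Hence $U$ is closed under equivalence. A class in $U$ is determined by $\alpha$, $t$, a position on the wires, and at most four bits: those of the lifted cells and of the cell about to change. We can therefore list representatives of all classes in polynomial time.

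**Lines.** Different configurations have different midpoints. No midpoint is a configuration, because the status of one cell disagrees with its clock. Outside the selector, a point of $U$ has a zero only if it is the third point of a wire, and then only in that wire's direction. So each third point lies on just one wire, and every line in $U$ outside the selector direction is a wire.

A line in $U$ in the selector direction has a point for every $\alpha$, so all three clocks show zero on it. These lines are therefore exactly the *junctions* $\{(\alpha,0,u):\alpha=0,1,2\}$, one for each triple $u$.

We claim that $\nu=Q+\mu$. Given a matching, take its junctions. Each tree meets at most one of them. Take the second wire of every non-final configuration on a path from a chosen junction to a root, and the first wire of every other non-final configuration. These lines are disjoint, so $\nu\ge Q+\mu$.

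Conversely, take a maximum packing, and let $I$ be the set of triples whose junctions it uses. Consider a tree that has $q$ non-final configurations and meets $j$ of these junctions. Every wire contains one midpoint and one configuration. The packing thus has at most
$$\min\{q,\ q+1-j\}=q-(j-1)^+$$
wires in this tree.

Delete from $I$ each triple that meets a lower-numbered triple of $I$. This leaves a matching $I'$ and removes at most $\sum(j-1)^+$ triples, where the sum is over trees. Hence $\nu\le Q+|I'|$. This proves the claim and shows that $I'$ is a maximum matching.

Set $K$ to $Q+N^2+N$ plus the number of unused strings. For the last assertion, membership in $I'$ can be decided with polynomially many oracle calls, and one such test gives the first variable. □

## The hard market

Fix a list of points, with $U$ and $\nu$ as above. We build a market in which the types of $n$ bidders form a uniformly random point $z\in\{0,1,2\}^n$. A promise to bidder $i$ occupies a whole line in direction $i$ and yields a tiny profit. The seller can afford one promise per point. At points outside $U$, she prefers to give that promise to one of several additional bidders, called blockers.

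### Encoding a point by one number

Put $p=1/(100n)$, $t_i=2p(n-i)$, and $\delta=p^n19^{-m}$. Give the four coordinates of block $s$ weights $\omega_i$ equal to $19^{s-1}$ times $1,8,3,6$, respectively. Define
$$x_i(0)=t_i,\qquad x_i(1)=1,\qquad x_i(2)=1+\delta\omega_ip^{1-i}<2,$$
$$D(z)=2+(1-p)\sum_{i=1}^n p^{i-1}x_i(z_i)\ \in(2,4).$$

**Lemma 6.** *We have $D(z)=D(z')$ if and only if $z$ and $z'$ are equivalent. For rational $\tau$, the sum $\sum_z|D(z)-\tau|$ is computable in polynomial time.*

*Proof.* Let $r_s\in\{0,\dots,18\}$ be the sum of those numbers among $1,8,3,6$ whose coordinates in block $s$ equal $2$. Up to an additive constant, $D(z)/(1-p)$ equals
$$\sum_i p^{i-1}(1-t_i)\mathbf 1[z_i\ne0]+\delta\sum_s19^{s-1}r_s .$$
The second term is below $p^n$, and $p^{i-1}(1-t_i)>3p^i$. Thus $D$ is strictly increasing in the lexicographic order of the *key*
$$(\mathbf 1[z_1\neq0],\dots,\mathbf 1[z_n\ne0],r_m,\dots,r_1).$$
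The only distinct subsets of $\{1,8,3,6\}$ with equal sums are $\{1,8\}$ and $\{3,6\}$. So two different blocks with the same zeros and the same $r_s$ must be $2211$ and $1122$. This proves the first assertion.

The points whose keys have a given prefix form a product over blocks, and $D$ is a sum over blocks. We can therefore compute their number, and the sum, minimum, and maximum of $D$ over them. This gives their contribution unless $\tau$ lies strictly between the minimum and maximum. In that case we recurse on the at most 19 extensions of the prefix. At most one prefix of each length requires recursion. □

The values of $D$ at the listed points cut $(2,4)$ into open intervals, which we call *gaps*. Let there be $J$ gaps, and let gap $b$ have center $w_b$ and radius $R_b$. By Lemma 6, $z\notin U$ exactly when $D(z)$ lies in a gap. Define
$$\begin{aligned}
\kappa_b(z)&=p(5-w_b)+p(1-p)\,|D(z)-w_b|,\\
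\sigma_b&=p(5-w_b)+p(1-p)R_b,\\
\rho(z)&=\sum_b(\sigma_b-\kappa_b(z))^+ .
\end{aligned}$$
The term of $\rho(z)$ with index $b$ is positive exactly when $D(z)$ lies in gap $b$.

Let $\Lambda$ be the product of the denominators of the $3n$ numbers $(1-p)p^{i-1}x_i(\cdot)$, and put $\gamma=p(1-p)/\Lambda$. Then $\rho=0$ on $U$ and $\rho\ge\gamma$ off $U$. Finally, set
$$\eta=\frac{\gamma}{3^{n+1}2^J(4J+1)},\qquad \varepsilon=\frac{\eta\gamma}{3},\qquad \lambda_i=(1-p)(1-p^i).$$

### The bidders

There are $k=n+2$ units. Two groups of bidders arrive at time $0$. Their *impatient* types also depart at time $0$.

**Coordinate bidders.** For $1\le i\le n$, bidder $i$ has a uniformly random type $z_i\in\{0,1,2\}$. Types $1$ and $2$ are patient, with value $v_i(z_i)=x_i(z_i)$. Type $0$ is impatient, with value
$$v_i(0)=\tfrac34+3\varepsilon-\sum_{\zeta=1,2}\big[(1-\lambda_i)x_i(\zeta)+\lambda_it_i\big].$$
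Each bracket lies in $[0,4p+2pn]$, so $0<v_i(0)<1$. This choice ensures that
$$g_i(z_i):=v_i(z_i)-\lambda_i\big(x_i(z_i)-t_i\big)-\tfrac14-\varepsilon\quad\text{has mean zero.}\tag{1}$$

**Blockers.** For $1\le b\le J$, blocker $b$ is patient with probability $\eta/(1+\eta)$, and then has value $w_b$. Otherwise she is impatient, with value $\frac14+\eta\sigma_b<1$. We write $\beta$ for the set of patient blockers.

All other bidders depart as soon as they arrive. A *rare* bidder is *active*, with the stated value, with probability $p$. Otherwise her value is $0$. The following events occur at successive times $1,2,3,\dots$:

1. A *filler* with value $1/4$ appears.
2. A rare bidder $A$ with value $5$ appears.
3. A rare bidder $B$ with value $5/p$ appears.
4. The patient blockers depart.
5. *Stages* $i=1,\dots,n$ follow, each with three events. A rare bidder with value $M=5/p^{n+1}$ appears. Coordinate bidder $i$ departs, if she is patient. Then a *substitute* with value $t_i$ appears.
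6. A final bidder with value $2/p^n$ appears.

This instance is ordered, meets the restrictions of Theorem 1, and can be constructed in polynomial time.

### The market without incentives

Let $V(q;z,\beta)$ be the optimal expected value from time $1$ on, ignoring incentives. Here there are $q$ units, and the waiting bidders are the blockers in $\beta$ and the coordinate bidders with $z_i\ne0$. Put
$$F(z)=2/p^n+npM+5-2p+\sum_i\lambda_ix_i(z_i).$$

**Lemma 7.** *For every $z$, every blocker $b$, and $1\le y\le k$,*
$$\begin{aligned}
V(k;z,\emptyset)&=F(z)+\tfrac14,\\
V(k-y;z,\emptyset)&\le F(z)-5(y-1),\quad\text{with equality if }y=1,\\
V(k;z,\{b\})&=F(z)+w_b+\kappa_b(z),\\
V(k-y;z,\{b\})&\le F(z)+w_b-2y.
\end{aligned}$$

*Proof.* Write $x_i=x_i(z_i)$. Let $D_{n+1}=2/p^n$ and $D_i=(1-p)x_i+pD_{i+1}$. Then $D_i\ge2$ and $D_1=D:=D(z)$. With $j=n+1-i$, we claim that the list just before stage $i$ has these properties:

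- Its first $j$ entries are at least $p^jM$.
- Entry $j+1$ equals $D_i$, and entry $j+2$ is at most $2pj$.
- Its first $j+1$ entries sum to $2/p^n+jpM+(1-p)\sum_{l\ge i}x_l$.

For $i=n+1$, meaning just before the final bidder, this is clear. Suppose it holds for $i+1$. Then entry $j$ is $D_{i+1}\ge2$, and entry $j+1$ is at most $t_i$. Insert the substitute, and bidder $i$ if she is waiting. The first $j$ entries are unchanged, entry $j+1$ becomes $x_i$, and entry $j+2$ is at most $t_i$.

No entry exceeds $M$. The rare bidder therefore replaces each $\Delta_q$ by $(1-p)\Delta_q+p\Delta_{q-1}$, where $\Delta_0=M$. This gives all three properties for $i$.

Before stage 1, the first $n$ entries are at least $5/p$, so no earlier bidder changes them. We need only follow entries $n+1$ and $n+2$. They start as $D$ and a number at most $2pn$.

*No blocker waits.* Bidder $B$ changes entry $n+1$ to $(1-p)D+5$, and $A$ leaves it alone. Together they raise entry $n+2$ to at most $2pn+4p+5p<1/4$. The filler then makes that entry $1/4$. The first $n+1$ entries are each at least $5$, and their sum is
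$$2/p^n+npM+(1-p)\sum_ix_i-pD+5=F(z).$$
This proves the first two formulas.

*Blocker $b$ waits.* Inserting her makes the two entries $D^+=\max\{D,w_b\}$ and $D^-=\min\{D,w_b\}$. After $B$ and then $A$ are included, they are
$$(1-p)D^++5\qquad\text{and}\qquad(1-p)\big(D^-+p|D-w_b|\big)+5p.$$
Both are at least $2$, so the filler changes neither. The first $n+1$ entries are each at least $5$ and sum to
$$F(z)+(1-p)(D^+-D)\le F(z)+w_b-2.$$
This gives the fourth formula. Adding entry $n+2$ and using $D^++D^-=D+w_b$ gives the third. □

The same lists show that the following policy is optimal in the three cases of equality. It never serves an inactive bidder.

**Policy PLAN**

- *If no blocker waits,* serve the filler if $n+2$ units remain. Refuse $A$, and serve $B$ if she is active.
- *If blocker $b$ waits and there are $n+2$ units,* refuse the filler, and serve each of $A$ and $B$ who is active. Then serve $b$ if $n+2$ units remain, or if $n+1$ remain and $w_b>D(z)$.
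- *The stages* now begin with $n$ or $n+1$ units. Serve every active rare bidder. Sell one other unit in stage $i$ exactly when two conditions hold: its rare bidder is inactive, and either the stages began with $n+1$ units or the rare bidder of an earlier stage was inactive. This unit goes to bidder $i$ if she is waiting, and otherwise to the substitute.
- Serve the final bidder if a unit remains.

### The market with incentives

Fix a monotone rule. Let $Y(z,\beta)$ be the set of coordinate bidders and blockers who would win if they were impatient, with all other types unchanged. This set depends only on $(z,\beta)$, since impatient bidders leave before anyone else arrives. It has three properties:

- A bidder's membership does not depend on her own type.
- Every member wins, whatever happens later, by monotonicity.
- Impatient non-members lose.

A line in direction $i$ is *promised* if $i\in Y(z,\emptyset)$ at one of its points, and hence at all three. It is *good* if it lies in $U$ and $Y(z,\emptyset)=\{i\}$ at all three points. Good lines are pairwise disjoint.

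Put $Z=3^n(1+\eta)^J$, so that $(z,\beta)$ has probability $\eta^{|\beta|}/Z$. Define
$$C=\mathbb E F(z)+\frac14+\frac\eta Z\sum_z\Big[\rho(z)+\sum_b\big(w_b-\tfrac14+\kappa_b(z)\big)\Big].$$
This number is computable in polynomial time, by Lemma 6 and the identity
$$(R-|x|)^+=\tfrac12|x-R|+\tfrac12|x+R|-|x|.$$

**Lemma 8.** *A monotone rule with $\ell$ good lines has efficiency at most $C+(3\ell+1)\varepsilon/Z$. Some monotone rule has efficiency $C+3\nu\varepsilon/Z$.*

*Proof.* **Upper bound.** Fix $(z,\beta)$, and write $Y=Y(z,\beta)$ and $y=|Y|$. Let $z^Y$ be $z$ with the coordinates in $Y$ set to zero. All members of $Y$ win, so the rule serves at most $k-y$ others on every continuation. Its conditional efficiency is therefore at most
$$W=\sum_{j\in Y}v_j+V(k-y;z^Y,\beta\setminus Y),$$
where $v_j$ is bidder $j$'s value. Define
$$G(z,\beta)=W-F(z)-\tfrac14-\sum_{i\in Y}g_i(z_i),$$
where the last sum is over coordinate bidders. The event $i\in Y$ is independent of $z_i$, so (1) gives
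$$\mathbb EW=\mathbb EF+\tfrac14+\mathbb EG.$$
Since $F(z)-F(z^Y)=\sum_{i\in Y}\lambda_i(x_i(z_i)-t_i)$, we also have
$$G(z,\beta)=\sum_{j\in Y}\bar v_j+V(k-y;z^Y,\beta\setminus Y)-F(z^Y)-\tfrac14 .$$
Here $\bar v_j$ is $\frac14+\varepsilon$ for a coordinate bidder and $v_j$ for a blocker. Thus $\bar v_j\le1$ except for patient blockers. We now apply Lemma 7 in three cases.

*Case $\beta=\emptyset$.* We get $G=0$ if $Y=\emptyset$, $G=\varepsilon$ if $Y$ is one coordinate bidder, and $G=\eta\sigma_b$ if $Y$ is one blocker $b$. If $y\ge2$, then $G\le y-5(y-1)\le-y$.

*Case $\beta=\{b\}$.* We claim that
$$G(z,\{b\})\le w_b-\tfrac14+\kappa_b(z)\,\mathbf 1[b\notin Y].\tag{2}$$
Equality holds when $Y\subseteq\{b\}$. If $b\in Y$, then $G\le w_b-\frac14-4(y-1)$. If $b\notin Y$ and $y\ge1$, then $G\le w_b-\frac14-y$. As $\kappa_b\ge0$, this proves (2). Note that $b\in Y(z,\{b\})$ exactly when $b\in Y(z,\emptyset)$.

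*Case $|\beta|\ge2$.* Each patient blocker contributes at most $4$, whether or not she is in $Y$. The formulas without blockers then give $G\le4J+1$. These profiles contribute at most $3^n2^J\eta^2(4J+1)=\varepsilon$ to $Z\,\mathbb EG$.

Combining the three cases yields
$$\mathbb EW\le C+\frac1Z\Big(\varepsilon+\sum_zH(z)\Big),\tag{3}$$
where
$$H(z)=G(z,\emptyset)-\eta\rho(z)-\eta\sum_{b\in Y(z,\emptyset)}\kappa_b(z)$$
and the last sum is over blockers.

Now let $Y=Y(z,\emptyset)$. The first case gives the following bounds:

- If $Y$ is empty or a single blocker, then $H(z)\le0$.
- If $Y$ is a single coordinate bidder, then $H(z)=\varepsilon$ on $U$, and $H(z)\le\varepsilon-\eta\gamma=-2\varepsilon$ off $U$.
- If $y\ge2$, then $H(z)\le-y$.

In particular, points on no promised line have $H\le0$. At any other point, divide $H(z)$ equally among the at most $y$ promised lines through it. Each share equals $\varepsilon$ if $z\in U$ and $y=1$, and is at most $-2\varepsilon$ otherwise. A good line thus receives $3\varepsilon$, and any other promised line receives at most zero. Hence $\sum_zH(z)\le3\ell\varepsilon$, and (3) gives the upper bound.

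**Construction.** Take a maximum packing, and define $Y(z,\beta)$ as follows:

- It contains coordinate bidder $i$ if $\beta=\emptyset$ and the line through $z$ in direction $i$ is in the packing.
- It contains blocker $b$ if $\beta\subseteq\{b\}$ and $D(z)$ lies in gap $b$.

No bidder's membership depends on her own type. Moreover $|Y|\le1$ always, and $Y=\emptyset$ when $|\beta|\ge2$. Serve exactly the members of $Y$ at time $0$. Then follow PLAN with the remaining bidders, ignoring all blockers if $|\beta|\ge2$.

When $|\beta|\le1$, the conditional efficiency equals $W$. When $|\beta|=1$, (2) is tight. When $|\beta|\ge2$, the conditional efficiency is $F(z)+\frac14$, which amounts to replacing $G$ by zero. Finally, $H=\varepsilon$ on the packed lines and $H=0$ elsewhere. The efficiency is therefore $C+3\nu\varepsilon/Z$.

It remains to check monotonicity. Inactive bidders never win. If an impatient type wins, that bidder belongs to $Y$ with every type. So we need only consider a coordinate bidder $i\notin Y$ whose type rises from $1$ to $2$. This raises $D(z)$ and may change $Y$.

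Fix all other types. By the description of PLAN, it suffices to show that the inventory at the start of the stages does not fall. If $|\beta|\ne1$, that inventory is $n+1-\mathbf 1[B\text{ active}]$, whatever $z$ is. If $\beta=\{b\}$, it is given by this table:

| Active among $A,B$ | $D(z)\le w_b-R_b$ | $D(z)$ in gap $b$ | $D(z)\ge w_b+R_b$ |
|---|---|---|---|
| Neither | $n+1$ | $n+1$ | $n+1$ |
| Only $A$ | $n$ | $n+1$ | $n+1$ |
| Only $B$ | $n$ | $n$ | $n+1$ |
| Both | $n$ | $n$ | $n$ |

Every row is non-decreasing, so the rule is monotone. □

### Proofs of the theorems

*Proof of Theorem 1.* Build the market from the points given by Lemma 5. Every monotone rule has $\ell\le\nu$. By Lemma 8, efficiency at least $C+3K\varepsilon/Z$ is attainable exactly when $\nu\ge K$. This is a polynomial-time many-one reduction from Succinct 3SAT. Lemma 3 supplies the revenue version and membership in NEXP. □

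*Proof of Theorem 2.* If we can run an optimal mechanism in polynomial space, we can compute its objective in polynomial space by summing over profiles. For revenue, we use the payments of Lemma 3. Both space bounds thus follow from Theorem 1.

By the time hierarchy theorem, some language in EXP cannot be decided in time $O(2^s)$ on inputs of length $s$. By Theorem 1, it reduces in polynomial time to the design problem. We show that it also reduces to running an optimal mechanism.

Apply the Cook–Levin tableau construction to a deterministic machine for the language, omitting the clause that demands acceptance. Number the variable that records acceptance first. We obtain in polynomial time a satisfiable succinct formula whose first variable gives the answer in every satisfying assignment.

Build the corresponding market. For revenue, also transform it by Lemma 3(b), which preserves optimal rules. Lemma 8 shows that any optimal rule has $3\ell+1\ge3\nu$, so its good lines form a maximum packing. One run of the mechanism decides whether a given bidder is in $Y(z,\emptyset)$. Polynomially many runs therefore decide whether a line is good, and Lemma 5 recovers the first variable.

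In both reductions, $L\le s^d$ for some constant $d$ and all large $s$. Take $c=1/(2d)$. An algorithm for either task with running time $O(2^{L^c})$ would decide the language in time $\mathrm{poly}(s)\,2^{\sqrt s}$, a contradiction. □

## Conclusions and open problems

The dynamic program of (Hajiaghayi, Kleinberg, & Sandholm 2007) cannot be extended to find exactly optimal deterministic truthful mechanisms for patient bidders in time $2^{L^{o(1)}}$. The obstruction needs neither correlation nor uncertainty about market size. Two possible departure times per bidder suffice.

Our reduction leaves several cases untouched. Does NEXP-hardness persist with a constant number of units, or with two types per bidder? With two types our lines become edges, and packing them is ordinary matching, so a different construction would be needed. The proof also does not cover mechanisms that are truthful only in expectation, for which promises can be fractional. Finally, our gap is exponentially small. Is the problem still NEXP-hard when an inverse-polynomial relative error is allowed?
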